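# Inverse Minimum Cost Tensions under the Weighted Chebyshev Norm in Strongly Polynomial Almost-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the inverse minimum cost tension problem, the arc costs of a connected digraph with $n$ nodes and $m$ arcs are changed as little as possible so that a given tension becomes optimal. Güler reduced the rectilinear version to a minimum cost tension problem and the Chebyshev version to a minimum mean residual cut problem. For the Chebyshev norm with real weights, the best strongly polynomial bound known to us is $O(m^2n)$, by Radzik's analysis of Newton's method.

We give a Las Vegas algorithm that uses $m^{1+o(1)}$ arithmetic operations in expectation, for arbitrary real costs and arbitrary positive real weights. The bound also holds for separable convex costs whose one-sided derivatives at the given tension are supplied, and with limits on the individual changes. A rectilinear norm may be added as a side constraint or taken as the objective, provided that its weights are polynomially bounded nonnegative integers. The same bound follows for Radzik's parametric flow problem with nonnegative real slopes.

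**Keywords:** inverse problems, tension problems, mean-weight cuts, parametric flows, strongly polynomial algorithms

## 1 Introduction

An inverse optimization problem starts from a feasible solution and asks for the smallest change of the data that makes this solution optimal. Ahuja and Orlin [2] reduced the inverse minimum cost flow problem to a minimum cost flow problem under the $L_1$ norm, and to a minimum mean cycle problem under the $L_\infty$ norm. Güler [9, Theorems 2 and 6] proved the counterparts for tensions, in which cuts take the place of cycles. She concluded from the algorithm of Hadjiat and Maurras [10] that the unit weight Chebyshev problem is solvable in strongly polynomial time. She also observed that general weights lead to a minimum mean-weight cut problem.

The standard strongly polynomial method for these cut problems is Newton's method, with one maximum flow computation per iteration. For unit weights, McCormick and Ervolina [12] bounded the number of iterations by $O(m)$, and Radzik [15] improved this to $O(n)$. For real weights, Radzik [16] proved a bound of $O(m)$. With an $O(mn)$ maximum flow algorithm [14], the totals are $O(mn^2)$ and $O(m^2n)$. The rectilinear problem with linear costs is an uncapacitated transshipment problem, which Orlin [13] solves in $O(n\log n\,(m+n\log n))$ time.

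Faster algorithms are known if the running time may depend on the size of the numbers. Minimum cost flows with polynomially bounded integer data can be found in almost-linear time [5, 7], and by a recent preprint of Wice [20] in near-linear expected time. Bisection then solves the inverse problems for such data. For real data, however, testing a single Chebyshev radius is already a maximum flow problem. The best published strongly polynomial bound for that problem in general graphs is, to our knowledge, still $O(mn)$; see Dadush et al. [8].

Let $G=(N,A)$ be a connected digraph with $n$ nodes and $m$ arcs. A *tension* is a vector $\theta\in\mathbb R^A$ of the form $\theta_{ij}=\pi_j-\pi_i$. The *minimum cost tension problem* minimizes $\sum_a f_a(\theta_a)$ over all tensions, where each $f_a$ is a closed proper convex function. In the linear case, $f_a(\xi)=c_a\xi$ between the bounds of arc $a$, and $f_a=+\infty$ elsewhere. In the *inverse* problem we are given a tension $\hat\theta$ and look for a small vector $y$ such that $\hat\theta$ is optimal for the costs $f_a(\xi)+y_a\xi$.

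We minimize $\max_a w_a|y_a|$ with $m^{1+o(1)}$ expected operations, for real costs and positive real weights $w_a$. More generally, we minimize either of $\max_a w_a|y_a|$ and $\sum_a p_a|y_a|$ subject to a bound on the other, when the $p_a$ are nonnegative integers bounded by $m^{O(1)}$. One algorithm thus solves the problems of Theorems 2 and 6 of [9] and computes any prescribed point of the trade-off between them. Its running time is optimal up to the factor $m^{o(1)}$.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, an operation on $O(\log m)$-bit words, or a fair coin toss. For rational input, all numbers that occur have polynomial encoding length. The answer is always correct, and only the running time is random.

Several ingredients come from earlier work. Improving a logarithmic barrier along cycles of good ratio is the method of Chen et al. [7], and we use two data structures of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [6] as black boxes. Contracting arcs of large flow appears in [13] and in the strong component algorithm of [6]. Our static routing follows Rozhoň et al. [18]. What we add is a random process in which the real data determine only the probabilities and signs of the steps. For this reason the number of steps does not depend on the magnitudes of the costs or of the Chebyshev weights.

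Section 2 states the main theorem and reduces it to a parametric transshipment problem. Section 3 constructs a linear routing that can be maintained under changes of the arc lengths. Section 4 uses it to find the optimal parameter, and Section 5 recovers an exact optimal solution. Section 6 lists open questions.

## 2 Inverse Minimum Cost Tension Problem Under $L_1$ and $L_\infty$ Norms

Güler [9] treats the two norms separately. We put them into one problem and begin with its optimality condition.

Let $c_a^-\le c_a^+$ be the left and right derivatives of $f_a$ at $\hat\theta_a$. These numbers are part of the input. As in [9], we assume that $\hat\theta$ is *regularly feasible*, that is, it has finite cost and $c_a^-<\infty$, $c_a^+>-\infty$ for all $a$. In the linear case every feasible tension has this property.

**Property 1** (Rockafellar [17]). *The tension $\hat\theta$ is optimal for the costs $f_a(\xi)+y_a\xi$ if and only if some circulation $\varphi$ satisfies $c_a^-\le\varphi_a-y_a\le c_a^+$ for all $a\in A$.*

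Our inverse problem is

$$
\begin{aligned}
\text{Minimize}\quad&\lambda\ge0\\
\text{subject to}\quad&\hat\theta\text{ is optimal for the costs }f_a(\xi)+y_a\xi,\\
&-h_a^-(\lambda)\le y_a\le h_a^+(\lambda)\qquad\forall a\in A,\\
&\textstyle\sum_{a\in A}p_a|y_a|\le B(\lambda).
\end{aligned}\tag{INV}
$$

Here $B$ has the form $u+\lambda v$ with real $u,v\ge0$. Each $h_a^\pm$ is the minimum of at most two functions of this form, an empty minimum being $+\infty$.

For a vector $r$ on the arcs of a digraph, let $\partial r$ be the vector of net inflows at the vertices.

**Definition 2.** An instance of the *parametric transshipment problem* (PT) consists of a connected digraph $D=(V,E)$, costs $p\in\mathbb Z_{\ge0}^E$, a real affine demand $q(\lambda)=b+\lambda d\in\mathbb R^V$ whose entries sum to zero, and a real affine budget $B(\lambda)=b_0+\lambda d_0$. We assume that

$$\partial v=d\quad\text{and}\quad p\cdot v\le d_0\qquad\text{for some }v\in\mathbb R^E_{\ge0}.\tag{1}$$

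A number $\lambda\ge0$ is *feasible* if there is a vector $r$ with

$$r\ge0,\qquad\partial r=q(\lambda),\qquad p\cdot r\le B(\lambda).\tag{2}$$

The task is to find the least feasible number $\lambda^*$ and a corresponding $r$, or to report that none exists. In the latter case we write $\lambda^*=\infty$.

**Theorem 3.** *An instance of (PT) with $m$ arcs and $\max_e p_e\le m^{O(1)}$ can be solved by a strongly polynomial Las Vegas algorithm with $m^{1+o(1)}$ expected operations.*

Sections 3–5 prove Theorem 3. Our main result follows from it.

**Theorem 4.** *Let $\hat\theta$ be regularly feasible, let the $p_a$ be nonnegative integers bounded by $m^{O(1)}$, and let the other data of (INV) be real, as specified above. A strongly polynomial Las Vegas algorithm finds an optimal pair $(\lambda,y)$ and a circulation as in Property 1, or reports infeasibility, with $m^{1+o(1)}$ expected operations.*

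**Proof:** Write $\varphi_a=\varphi_a^0+y_a^+-y_a^-$, where

$$c_a^-\le\varphi_a^0\le c_a^+,\qquad 0\le y_a^\pm\le h_a^\pm(\lambda).$$

This replaces $a$ by three parallel arcs, the last one reversed. Decreasing both $y_a^+$ and $y_a^-$ by their minimum preserves these constraints. Hence, by Property 1, $\lambda$ is feasible for (INV) exactly when the new network has a circulation within these bounds with $\sum_a p_a(y_a^++y_a^-)\le B(\lambda)$. If $\varphi_a^0$ has no finite bound, replace its arc by two opposite arcs with nonnegative flows.

The flow $\xi$ on each arc is now subject to between one and three inequalities of the form $u+\lambda v\pm\xi\ge0$ with $v\ge0$. Replace the arc by a path with one arc $e$ per inequality, directed forward for the sign $+$ and backward for the sign $-$. Let $r_e$ be the left side of that inequality.

The flows $\xi$ form a circulation exactly when $r-u-\lambda v$ is a circulation, that is, when $\partial r=\partial u+\lambda\,\partial v$. Give cost $p_a$ to the arcs that represent $y_a^\pm\ge0$, and cost zero to all others. Then $p\cdot v=0$, so (1) holds. This is an equivalent instance of (PT) with $O(m)$ arcs, and Theorem 3 applies. ■

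For a cut $\omega$ with forward arcs $\omega^+$ and backward arcs $\omega^-$, put

$$\operatorname{cost}(\omega)=\sum_{a\in\omega^+}c_a^+-\sum_{a\in\omega^-}c_a^-.$$

In the linear case this is finite exactly for the residual cuts of [9].

**Corollary 5.** *Let $\hat\theta$ and $p$ be as in Theorem 4, and let $w_a>0$ be real. Each of the following takes $m^{1+o(1)}$ expected operations.*

1. *Minimizing $\max_a w_a|y_a|$ and, if $\hat\theta$ is not already optimal, finding a cut that minimizes $\operatorname{cost}(\omega)/\sum_{a\in\omega}w_a^{-1}$.*
2. *Minimizing either of $\max_a w_a|y_a|$ and $\sum_a p_a|y_a|$, with or without a bound on the other, and with each $y_a$ restricted to a given closed interval containing $0$.*
3. *Solving the parametric flow problem of [16]: given a connected network with $m$ arcs, real demands, real capacities $u$ and real slopes $v\ge0$, find the least $\lambda\ge0$ for which the capacities $u+\lambda v$ admit a feasible flow.*

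**Proof:** For item 1, take $h_a^\pm(\lambda)=\lambda/w_a$, $p=0$ and $B=0$. We obtain $\lambda^*$ and a circulation with

$$c_a^--\lambda^*/w_a\le\varphi_a\le c_a^++\lambda^*/w_a.$$

By Hoffman's circulation theorem [1], $\lambda$ is feasible exactly when $\operatorname{cost}(\omega)+\lambda\sum_{a\in\omega}w_a^{-1}\ge0$ for every cut. If $\lambda^*>0$, some cut has equality at $\lambda^*$, and the cuts with equality are the minimizers. Equality means that $\varphi$ is at its upper bound on $\omega^+$ and at its lower bound on $\omega^-$. So the residual graph of $\varphi$ is not strongly connected, and any of its sink components defines a minimizing cut.

For item 2, let $\lambda$ bound the norm that is minimized and let a constant bound the other. The second function in $h_a^\pm$ expresses the interval.

For item 3, apply the path replacement from the preceding proof and add the given demands to $\partial u$. ■

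From now on, $m$ is an upper bound on the numbers of vertices and arcs of $D$, and it exceeds a suitable constant. In Sections 3 and 4 we assume that $D$ is simple and has maximum degree three. To arrange this, replace each vertex by a directed cycle of cost zero, attach the original arc ends to pairwise nonadjacent vertices of the cycle, and place the demand at one cycle vertex. The size grows by a constant factor. Condition (1) is preserved, and the feasible flows on the original arcs do not change.

## 3 Linear Routing Under Changing Lengths

Rozhoň et al. [18] construct a linear map that routes every demand at nearly minimum length. Chen et al. [6] maintain the paths of such a routing in a changing graph, but not its coefficients. We need the coefficients, because linearity lets us handle all the demands $b+\lambda d$ at once.

In this section every arc has a *length* $\ell_e>0$ and a *gradient* $g_e$. After multiplication by a fixed common factor, these are integers of absolute value $m^{O(1)}$. An *update* changes the two numbers on one arc. Distances ignore directions, and flows may have either sign. For a flow $f$ and a *demand* $q$, that is, a vector in $\mathbb R^V$ with sum zero, let

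$$\|f\|=\sum_e\ell_e|f_e|,\qquad\operatorname{opt}(q)=\min\{\|f\|:\partial f=q\}.$$

A *flat forest* is a forest whose nodes are copies of vertices of $D$. Each of its edges either is a copy of an arc and has the length of that arc, or joins two copies of one vertex and has length zero. An oriented path $P$ in such a forest projects to a walk in $D$. We write $\ell(P)$ for the length of the walk and $\chi_P\in\mathbb Z^E$ for its signed incidence vector. Thus $\|\chi_P\|\le\ell(P)$.

**Theorem 6** (Chen et al. [6]; Sections 4 and 6 for (a), Section 3 for (b)). *For some $\gamma=m^{o(1)}$ there are the following deterministic data structures. Each handles $t\le m^{O(1)}$ calls in total time $(m+t)\gamma$.*

*(a) Given a radius $R$, the first explicitly maintains a flat forest under updates. Every vertex and every arc has at most $\gamma$ copies. Any two vertices at distance at most $R$ have copies joined by a path of length at most $\gamma R$.*

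*(b) Given $\kappa,\delta\in[1/m,1]$, the second stores a circulation in dynamic trees, from which single entries can be read. It supports updates and a call* Apply. *This call either certifies that*

$$|g\cdot\Delta|\le\gamma\kappa\|\Delta\|\quad\text{for all circulations }\Delta,\tag{3}$$

*or adds to the stored vector a circulation $\Delta$ with $g\cdot\Delta=\kappa\delta$ and $\|\Delta\|\le\delta$. It reports every arc $e$ whose entry has changed by $\delta/(4\ell_e)$ or more since $e$ was last reported or updated. The first $t$ calls of* Apply *produce at most $\gamma t$ reports.*

Let $\mathcal T$ be the disjoint union of the forests in (a) for $O(\log m)$ geometrically increasing radii. After enlarging $\gamma$, the bounds above hold for $\mathcal T$, and any two vertices $u,v$ have copies joined by a path of length at most $\gamma\operatorname{dist}(u,v)$. We regard an update of $e$ as deleting all copies of $e$, after which new ones may be created.

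We keep $\mathcal T$ in link-cut trees [19] and Euler tour trees [11]. These support path sums, path minima, additions and assignments along paths, lowest common ancestors, and comparisons in tour order, each in amortized polylogarithmic time.

We first build a routing for fixed lengths. Its weights follow [18].

**Lemma 7.** *There is $\beta=m^{o(1)}$ with the following property. For a nonempty set $U\subseteq V$ one can construct, in amortized time $\beta|U|$, a family of paths of $\mathcal T$, called links, and a rational matrix $Y$ with a row for each link and a column for each vertex of $U$, such that:*

1. *Every demand $q$ supported on $U$ satisfies $\sum_P(Yq)_P\,\partial\chi_P=q$ and $\sum_P\ell(P)|(Yq)_P|\le\beta\operatorname{opt}(q)$.*
2. *Every column of $Y$ has at most $\beta$ nonzero entries.*
3. *Every edge of $\mathcal T$ lies on at most $\beta$ links. These can be listed in amortized time $\beta$, also after other edges of $\mathcal T$ have changed.*

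**Proof:** Scale the lengths to positive integers and mark all copies of vertices of $U$. In each tree take the minimal subtree containing the marked nodes, and suppress its unmarked nodes of degree two. The resulting forest $\mathcal T_U$ has $O(\gamma|U|)$ edges, called segments, which represent edge-disjoint paths of $\mathcal T$. It is computed by sorting the marked nodes in tour order and taking lowest common ancestors of consecutive ones. Label the edges of each segment with the name of the segment, by one path assignment.

Decompose $\mathcal T_U$ into heavy paths, and take the dyadic intervals of these paths as links. A segment lies on $O(\log m)$ links, which gives item 3. Every path of $\mathcal T_U$ is a concatenation of $O(\log^2m)$ links and reversed links. For $a,a'\in U$, let $J(a',a)$ be the signed vector of links of a shortest path in $\mathcal T_U$ from a copy of $a'$ to a copy of $a$. This path has length at most $\gamma\operatorname{dist}(a,a')$, and it is found by trying all pairs of copies.

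Identify the nodes of $\mathcal T_U$ that are copies of the same vertex, and discard loops. This gives a connected graph $H$ with $\operatorname{dist}\le\operatorname{dist}_H\le\gamma\operatorname{dist}$ on $U$. Choose $I\ge1$ with $I=O(\log m)$ and $2^I\ge\operatorname{diam}H$.

For $0<i<I$, compute a sparse neighborhood cover of $H$ in near-linear time [3]. This is a family of vertex sets of diameter $O(2^i\log m)$ such that every ball of radius $2^i$ lies in one of them and every vertex lies in $O(\log m)$ of them. In each set $C$ that meets $U$, choose a center in $C\cap U$. By running Dijkstra's algorithm within $C$, compute

$$\eta_C(v)=\min\{2^i,\operatorname{dist}_H(v,V(H)\setminus C)\}.$$

For $v\in U$, let $\nu_i(v)$ be the probability distribution that gives the center of each $C$ a mass proportional to $\eta_C(v)$. Let $\nu_0(v)$ be the unit mass at $v$, and let $\nu_I(v)$ be the unit mass at a fixed vertex $o\in U$.

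Each $\nu_i(v)$ has $O(\log m)$ atoms, all within distance $O(2^i\log m)$ of $v$. The functions $\eta_C$ are 1-Lipschitz and their sum is at least $2^i$. Hence, for $0\le i\le I$,

$$\|\nu_i(u)-\nu_i(v)\|_1=O(2^{-i}\log m)\operatorname{dist}_H(u,v).\tag{4}$$

Define the column of $v$ by

$$Y_v=\sum_{i<I}\ \sum_{a,a'}\nu_i(v)(a)\,\nu_{i+1}(v)(a')\,J(a',a).$$

It has polylogarithmically many nonzero entries, and the demand it routes telescopes to $\mathbf 1_v-\mathbf 1_o$. This proves item 2 and the equality in item 1.

The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. Every path that occurs in the $i$-th term has length $O(\gamma2^i\log m)$. So (4) gives

$$\sum_P\ell(P)\,|(Y_u-Y_v)_P|=O(\gamma^2\log^3m)\operatorname{dist}(u,v).$$

Decomposing an optimal flow for $q$ into paths between vertices of $U$ proves the inequality in item 1. ■

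We now make this routing dynamic by periodic rebuilding, in the manner of Bentley and Saxe [4].

**Theorem 8.** *For some $\alpha=m^{o(1)}$ one can deterministically maintain a set of paths of $\mathcal T$, called live links, and an implicit linear map $Z$, such that every demand $q$ satisfies*

$$\sum_{P\text{ live}}(Zq)_P\,\partial\chi_P=q,\qquad\sum_{P\text{ live}}\ell(P)|(Zq)_P|\le\alpha\operatorname{opt}(q).\tag{5}$$

*The vectors $Z\tilde b$ and $Z\tilde d$ are maintained explicitly for two real demands $\tilde b,\tilde d$. The permitted calls are updates and additions of a multiple of $\mathbf 1_u-\mathbf 1_v$ to either demand. A sequence of $t\le m^{O(1)}$ calls takes $(m+t)m^{o(1)}$ operations. While a link is live, none of its edges is deleted.*

**Proof:** Choose $h\to\infty$ so slowly that $(1+2\beta)^h=m^{o(1)}$, and put $k=\lceil m^{1/(h-1)}\rceil=m^{o(1)}$. We keep levels $1,\dots,h$. Each is empty or holds an instance $Y_i$ of Lemma 7, with its own edge labels. Level 1 has $U=V$.

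A link is created live and may later be *killed*. Between calls, every dead link is *owned* by exactly one level with a larger index than its own. The set $\mathcal O_i$ owned by level $i\ge2$ is fixed when that level is built. The set $U$ of that level consists of the end vertices of the links in $\mathcal O_i$. The values of $Z$ on the links of level $i$, live or dead, are defined by

$$Z_iq=Y_iq^{(i)},\qquad q^{(1)}=q,\qquad q^{(i)}=\sum_{P\in\mathcal O_i}(Zq)_P\,\partial\chi_P\quad(i\ge2).$$

All links together route $\sum_{i\ge1}q^{(i)}$, and the dead links route $\sum_{i\ge2}q^{(i)}$. This proves the equality in (5).

By Lemma 7, the vector $Z(\mathbf 1_u-\mathbf 1_v)$ has at most $(1+2\beta)^h$ nonzero entries, and it can be computed level by level with $m^{o(1)}$ operations. This handles changes of $\tilde b$ and $\tilde d$.

The $j$-th update, say of arc $e$, is processed as follows.

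1. Update $\mathcal T$, and kill every link that contains a deleted edge.
2. Kill every link $P$ with $(Z\,\partial\mathbf 1_e)_P\ne0$.
3. Let $i$ be the least index in $\{1,\dots,h\}$ such that $k^{h-i}$ divides $j$. Discard levels $i,\dots,h$. Build level $i$ anew, and let it own all remaining dead links that have no owner.

Note that the map $Z_i$ does not change during the lifetime of level $i$.

We claim that, for every arc $e$, the live links of level $i$ contribute at most $\beta(1+\beta)^{i-1}\ell_e$ to the second sum in (5) for $q=\partial\mathbf 1_e$. We use induction on $i$.

If $e$ was updated after level $i$ was built, step 2 made the contribution zero. Otherwise $\ell_e$ has not changed since the build. Just after the build, $q^{(i)}$ equals $q$ minus the demand routed by the live links of the levels before $i$. At that time, by induction,

$$\operatorname{opt}(q^{(i)})\le\ell_e+\sum_{i'<i}\beta(1+\beta)^{i'-1}\ell_e=(1+\beta)^{i-1}\ell_e.$$

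Lemma 7 gives the claim at that time. Afterwards terms only disappear from the sum, so the claim persists. Summing over $i$ and applying linearity to an optimal flow proves (5) with $\alpha=(1+\beta)^h$.

It remains to bound the work. The total number of killed links is $(m+t)m^{o(1)}$. The index of the owner of a dead link never increases, and level $i\ge2$ is built at most $k$ times between two builds of earlier levels. So each dead link takes part in at most $hk$ builds. Level 1 is rebuilt once in $k^{h-1}\ge m$ updates. The time bound follows from Lemma 7. ■

## 4 Parametric Transshipment Problem

Newton's method solves a complete flow problem for each trial value of the parameter. Our procedure makes only one small step for each trial value. We first describe the dual objects that measure its progress.

A set $S\subseteq V$ is *closed* if no arc leaves it. Put $W=1+m\max_ep_e$.

**Definition 9.** A *certificate* is a vector $\pi\in\mathbb Z^V$ whose reduced costs $s_e=p_e+\pi_v-\pi_u$, for $e=(u,v)$, all lie in $[0,W]$. Its *value* is

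$$\operatorname{val}_\pi(\lambda)=B(\lambda)+\pi\cdot q(\lambda).$$

It is *critical* if $\operatorname{val}_\pi(\lambda)\le0$ for all real $\lambda$ with $0\le\lambda\le\lambda^*$.

**Property 10.** *A number $\lambda\ge0$ is feasible if and only if $q(\lambda)(S)\ge0$ for all closed sets $S$ and $\operatorname{val}_\pi(\lambda)\ge0$ for all certificates $\pi$. If $\lambda^*>0$, one of these functions of $\lambda$ is negative on all of $[0,\lambda^*)$.*

**Proof:** The first condition is Gale's criterion for the existence of $r\ge0$ with $\partial r=q(\lambda)$. When it holds, the minimum of $p\cdot r$ equals the maximum of $-\pi\cdot q(\lambda)$ subject to $s\ge0$; see [1]. The maximum is attained by an integral $\pi$ with $s=0$ on a spanning tree, and such a $\pi$ is a certificate. The last assertion holds because there are finitely many of these functions and all are nondecreasing by (1). ■

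### 4.1 The Procedure

Take $\alpha$ and $\gamma$ to be positive integers, and set

$$\kappa=\frac1{8\alpha\gamma},\qquad\delta=\frac\kappa{16},\qquad X=m^3,\qquad\Lambda=m^4.$$

Fix an integer $\Psi_0=O(m\log m)$ with $\Psi_0\ge m(1+\ln(2XW))$, and let

$$t_{\max}=200\Psi_0/(\kappa\delta)=m^{1+o(1)}.$$

The procedure keeps a growing set $F$ of *free* arcs and a number $x_e>0$ for each $e\notin F$. The vector $x$ need not satisfy any conservation law. Initially $F=\emptyset$, $x_e=1/W$, and every arc is refreshed.

To *refresh* an arc $e\notin F$, first replace $x_e$ by $\max\{x_e,1/W\}$. Then:

- If $x_e<X$, set $\ell_e=\lceil\Lambda/x_e\rceil/\Lambda$ and $g_e=\ell_e-p_e$.
- If $x_e\ge X$, add $e$ to $F$, and set $\ell_e=1/\Lambda$ and $g_e=-p_e$ permanently.

The new values are passed as an update to the data structures of Theorems 6(b) and 8.

We keep a spanning forest $F_0$ of $(V,F)$ and one representative vertex in each of its components. Let $f(\lambda)$ be the unique flow on $F_0$ for which $q(\lambda)-\partial f(\lambda)$ is supported on the representatives, and put

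$$\tilde q(\lambda)=q(\lambda)-\partial f(\lambda),\qquad\tilde B(\lambda)=B(\lambda)-p\cdot f(\lambda).$$

Both are affine in $\lambda$, and Theorem 8 is applied to the two coefficient vectors of $\tilde q$. With $z(\lambda)=Z\tilde q(\lambda)$ and sums taken over the live links, define

$$\bar z(\lambda)=\sum_Pz_P(\lambda)\chi_P,\qquad M(\lambda)=\sum_P\ell(P)|z_P(\lambda)|,\qquad\Gamma(\lambda)=\tilde B(\lambda)+g\cdot\bar z(\lambda).$$

Then $\partial\bar z=\tilde q$ and $\|\bar z\|\le M\le\alpha\operatorname{opt}(\tilde q)$.

**Procedure Walk.** Repeat the following round $t_{\max}$ times, and then return "timeout".

1. Call Apply. If it adds a circulation $\Delta$, go to step 4.
2. Let $\tau$ be the least $\lambda\ge0$ with $\Gamma(\lambda)\ge\kappa M(\lambda)$. If there is none, return "infeasible". If $M(\tau)=0$, return $(\tau,F)$.
3. Choose a live link $P$ with probability $\ell(P)|z_P(\tau)|/M(\tau)$, and put $\Delta=\delta\operatorname{sign}(z_P(\tau))\,\chi_P/\ell(P)$.
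4. Add $\Delta$ to $x$ on the arcs outside $F$. Refresh the arcs selected by the rule below.

In step 3 we have

$$\|\Delta\|\le\delta,\qquad\mathbb E\,\Delta=\delta\,\bar z(\tau)/M(\tau).\tag{6}$$

The additions in step 4 are implicit. Circulations are stored by Theorem 6(b), and path flows are stored on the edges of $\mathcal T$. Each copy of an arc $e\notin F$ records the signed amount and the total absolute amount sent through it. These amounts are moved to a record for $e$ when the copy is deleted, when $e$ is refreshed, or when the absolute amount reaches $\delta/(8\gamma\ell_e)$.

We refresh $e\notin F$ when Apply reports it, or when the absolute amount moved to its record since its last refresh reaches $\delta/(8\ell_e)$.

**Lemma 11.** *Walk takes $m^{1+o(1)}$ expected operations. For $e\notin F$ we always have $\ell_e>1/X$ and $0<x_e\le2X$. At the start of every round,*

$$|\ell_ex_e-1|\le\delta.\tag{7}$$

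**Proof:** Just after a refresh that leaves $e\notin F$, we have $x_e<X$ and $1\le\ell_ex_e\le1+X/\Lambda\le1+\delta/2$. At the start of a round, the change of $\ell_ex_e$ since the last refresh is at most $\delta/4$ from circulations, $\delta/8$ from the record, and $\delta/8$ from the copies. This gives (7). One further step changes $\ell_ex_e$ by at most $\delta$, so the other inequalities follow.

All lengths and gradients are polynomially bounded multiples of $1/\Lambda$, as Section 3 requires. The ceiling in a refresh is computed by binary search.

A path step sends a length-weighted absolute amount of $\delta$. On average it therefore causes at most $8\gamma$ transfers from copies that reach their threshold, and at most $8$ refreshes. Copies at their threshold are found by path minimum queries on their remaining allowances. Together with the reports of Apply, there are $O(\gamma t_{\max})$ refreshes.

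When a newly freed arc joins two components, we move the demand of one representative to the other. This is a permitted call in Theorem 8. The corresponding change of $\tilde B$ is obtained from one path sum in $F_0$.

The number $g\cdot\chi_P$ is computed when $P$ is created and is constant while $P$ is live. So the affine function $\Gamma$ can be maintained at constant cost per change of a link.

Keep the live links with nonconstant $z_P$ in a balanced search tree, ordered by the zero of $z_P$. Store subtree sums of the affine functions $\pm\ell(P)z_P$, signed so that their slopes are positive. Keep the other live links in a second tree with weights $\ell(P)|z_P|$. Values and slopes of $M$ then take $O(\log m)$ operations. Since $\Gamma-\kappa M$ is concave and piecewise linear, step 2 is a binary search over its breakpoints.

Step 3 is a descent in these trees with $O(\log m)$ biased coins. A coin of real bias is simulated exactly, with $O(1)$ expected operations, by comparing fair bits with the binary digits of the bias. ■

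### 4.2 Analysis

We first show that the trial value never exceeds $\lambda^*$, whatever the random choices are.

**Lemma 12.** *Suppose that a round reaches step 2. Let $\lambda$ and $r$ satisfy (2), and put $L=\sum_{e\notin F}\ell_er_e$. Then*

$$\Gamma(\lambda)\ge L/2\ge\kappa M(\lambda).$$

*In particular, $\tau$ exists and satisfies $\tau\le\lambda^*$ whenever $\lambda^*<\infty$.*

**Proof:** Inequality (3) holds with $\gamma\kappa=1/(8\alpha)$. For the signed incidence vector $\chi$ of a cycle in $F$, it gives $|p\cdot\chi|\le m/\Lambda<1$. Since $p$ is integral, every circulation supported on $F$ has cost zero.

The demands $q(\lambda)$ and $\tilde q(\lambda)$ have equal sums on each component of $F_0$. Hence there is a flow $r'$ with $\partial r'=\tilde q(\lambda)$ that agrees with $r$ outside $F$ and vanishes on $F\setminus F_0$.

Deleting an arc of $F_0$ splits its component into two parts, and the part without the representative has demand zero. So the flow $r'$ on that arc has absolute value at most $\sum_{e\notin F}r_e\le XL$. It follows that

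$$\|r'\|\le L+mXL/\Lambda=2L,\qquad M(\lambda)\le2\alpha L.$$

The vector $r-f(\lambda)-r'$ is a circulation supported on $F$, so it has cost zero. Therefore

$$\tilde B(\lambda)+g\cdot r'=B(\lambda)-p\cdot r+L\ge L.$$

Applying (3) to the circulation $\bar z(\lambda)-r'$ gives

$$\Gamma(\lambda)\ge L-\frac{2\alpha L+2L}{8\alpha}\ge\frac L2\ge\frac{M(\lambda)}{4\alpha}\ge\kappa M(\lambda).\qquad■$$

Now fix a certificate $\pi$ with reduced costs $s$. It is used only in the analysis. As long as $s$ vanishes on $F$, we have

$$\tilde B(\lambda)+\pi\cdot\tilde q(\lambda)=\operatorname{val}_\pi(\lambda)-s\cdot f(\lambda)=\operatorname{val}_\pi(\lambda).\tag{8}$$

Call a round *unsafe* for $\pi$ if it reaches step 3 with $\operatorname{val}_\pi(\tau)>\kappa M(\tau)/4$. This is determined before the random choice of that round. Call the freeing of an arc with $s_e>0$ a *mistake*.

**Lemma 13.** *For every certificate $\pi$:*

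1. *The probability that a mistake occurs before any unsafe round is at most $1/(100m)$.*
2. *The probability of a timeout with no mistake and no unsafe round is at most $1/100$.*

**Proof:** Stop the process when Walk returns, just before the first mistake, or just before step 3 of the first unsafe round, whichever comes first. Consider the potential

$$\Psi=\sum_{e\notin F}\Bigl(s_ex_e+\ln\frac{2X}{x_e}\Bigr).$$

Its terms are nonnegative, and initially $\Psi\le\Psi_0$. A refresh does not increase $\Psi$. Indeed, $s_e\xi-\ln\xi$ is nonincreasing on $(0,1/W]$, and freeing an arc removes a term.

Consider the addition of $\Delta$ in step 4. By (7) and $\|\Delta\|\le\delta$, every $\xi$ between $x_e$ and $x_e+\Delta_e$ satisfies $|\ell_e\xi-1|\le2\delta$. Hence $|1/\xi-\ell_e|\le4\delta\ell_e$. Since $s$ vanishes on $F$, the change of $\Psi$ is at most

$$s\cdot\Delta-\sum_{e\notin F}\ell_e\Delta_e+4\delta^2=-g\cdot\Delta+\pi\cdot\partial\Delta+\frac{\kappa\delta}4.\tag{9}$$

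If $\Delta$ comes from Apply, then (9) equals $-3\kappa\delta/4$. If it comes from step 3, then by (6) and (8) the conditional expectation of (9) is

$$\frac{\delta}{M(\tau)}\bigl(\operatorname{val}_\pi(\tau)-\Gamma(\tau)\bigr)+\frac{\kappa\delta}4\le\frac{\kappa\delta}4-\kappa\delta+\frac{\kappa\delta}4=-\frac{\kappa\delta}2.$$

Let $t\le t_{\max}$ be the number of additions before the stop, and let $\Psi_{\rm end}$ be the potential at the stop. Summing the conditional expectations gives

$$\mathbb E\,\Psi_{\rm end}+\frac{\kappa\delta}2\,\mathbb E\,t\le\Psi_0.$$

Just before a mistake, some arc outside $F$ has $s_e\ge1$ and $x_e\ge X$, so $\Psi\ge X$. By Markov's inequality, the first probability is at most $\Psi_0/X\le1/(100m)$. The second is at most $\mathbb E\,t/t_{\max}\le1/100$. ■

**Theorem 14.** *Walk has the following properties.*

1. *It returns "infeasible" only if $\lambda^*=\infty$. If it returns $(\tau,F)$, then $\tau\le\lambda^*$ and $q(\tau)$ sums to zero on every component of $(V,F)$.*
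2. *Let $\pi$ be a critical certificate. With probability at least $0.98$, there is no timeout and $s$ vanishes on $F$. In that event, an output $(\tau,F)$ satisfies $\operatorname{val}_\pi(\tau)\ge0$.*

**Proof:** If $M(\tau)=0$, then $\bar z(\tau)=0$ and $\tilde q(\tau)=0$. Together with Lemma 12, this proves item 1.

For a critical certificate no round is unsafe, because $\tau\le\lambda^*$. So Lemma 13 gives the probability in item 2. When $(\tau,F)$ is returned, (8) gives $\operatorname{val}_\pi(\tau)=\tilde B(\tau)=\Gamma(\tau)\ge0$. ■

## 5 Recovery of an Optimal Solution

Theorem 14 will give the optimal value. The modified costs are read from a solution of (2), which the random vector $x$ does not provide. To obtain one, we first estimate how much flow each arc can carry. We then work at each scale only with the arcs that belong to that scale, an idea familiar from the compact networks of Orlin [14] and from [8].

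We use the deterministic algorithm of van den Brand et al. [5]. On $k\le O(m)$ arcs with integer data bounded by $m^{O(1)}$, it solves minimum cost flow problems in time $k\,m^{o(1)}$. This includes feasible circulation problems and shortest path problems with negative lengths.

Let $q$ be a fixed demand that has a nonnegative routing, and define

$$\mu_e=\max\{r_e:r\ge0,\ \partial r=q\}\in[0,\infty].$$

**Lemma 15.** *With $m^{1+o(1)}$ expected operations one can compute numbers $\rho_e$ such that, with probability at least $0.97$,*

$$\mu_e/Q\le\rho_e\le Q\mu_e\quad\text{for all }e\text{ with }\mu_e<\infty,\qquad\text{where }Q=2X.\tag{10}$$

**Proof:** Run Walk with the constant demand $q$, $p=0$ and $B=0$. Then $\lambda^*=0$, so $\tau=0$ in every execution of step 2. Let $\rho_e$ be the least value of $M(0)$ seen in step 2 while $e\notin F$, or $\infty$ if there is none.

Here $|g_e|\le\ell_e$ and $\tilde B=0$, so $\Gamma\le M$. For every nonnegative routing $r$ and every $e\notin F$, Lemma 12 gives $r_e\le XL\le2XM(0)$. Hence $\mu_e\le2X\rho_e$.

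The certificate $\pi=0$ is critical. So with probability at least $0.98$ the run ends with $M(0)=0$, and then $\rho_e=0$ for all arcs that were never freed.

Apply Gale's criterion to $q-\xi\,\partial\mathbf 1_e$ for $\xi\ge0$. It shows that a finite $\mu_e$ equals $q(S)$ for some closed set $S$ that $e$ enters. The vector $\mathbf 1_S$ is a certificate of value $\mu_e$ with $s_e=1$. By Lemma 13, except with probability $1/(100m)$, the arc $e$ can be freed only after step 2 has produced a value $M(0)<4\mu_e/\kappa$. Since $4/\kappa\le Q$, a union bound over the arcs completes the proof. ■

**Lemma 16.** *Suppose that all $\mu_e$ are finite and that numbers satisfying (10) are given. Then a vector $r\ge0$ with $\partial r=q$ can be computed deterministically with $m^{1+o(1)}$ operations.*

**Proof:** Delete the arcs with $\rho_e=0$, which carry no flow in any nonnegative routing. Put $\sigma_e=\rho_e/(mQ)$ and $K=4m^2Q^2$. The average $\bar r$ of routings that attain the numbers $\mu_e$ satisfies

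$$\sigma_e\le\bar r_e\le mQ^2\sigma_e.$$

Let $T$ be a maximum weight spanning forest for $\sigma$, and start with the flow $r$ on $T$ that has $\partial r=q$. On an arc $e\in T$, the circulation $\bar r-r$ is a signed sum of values $\bar r_{e'}$ with $e'\notin T$ and $\sigma_{e'}\le\sigma_e$. So initially

$$|\bar r_e-r_e|\le K\sigma_e\quad\text{for all }e.\tag{11}$$

We use a decreasing scale $\varepsilon$, starting at $K^2\max_e\sigma_e$. An arc is *small* if $\sigma_e<\varepsilon/K^2$, *large* if $\sigma_e>K\varepsilon$, and *active* otherwise. We maintain three invariants:

- $\partial r=q$;
- small arcs still have their initial flow;
- $r_e\ge\sigma_e-\varepsilon$ on active arcs.

*One phase.* For an active arc $e$, let $l_e$ be the largest multiple of $\varepsilon/4$ that is at most $\sigma_e-r_e-\varepsilon/4$. Then $l_e\le\varepsilon$. We claim that some circulation $\Delta$ vanishes on the small arcs and satisfies

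$$\max\{l_e,-m\varepsilon\}\le\Delta_e\le m\varepsilon\quad\text{on the active arcs}.\tag{12}$$

To see this, decompose $\bar r-r$ into cycles that conform to its signs. By (11), the cycles through small arcs have total weight at most $m\varepsilon/K\le\varepsilon/4$. After removing them, the value on every active arc $e$ is at least $l_e$.

For each active arc with $l_e>0$, select remaining cycles through it of total weight $l_e$, using fractions of cycles if necessary. Give each cycle the largest weight with which it was selected. The total weight is at most $m\varepsilon$, and the positive lower bounds hold. The other lower bounds hold because all values have moved towards zero. This proves the claim.

Delete the small arcs and contract the large ones. In units of $\varepsilon/4$, (12) is then a feasible circulation problem with integer bounds of absolute value at most $4m$. We compute these bounds by binary search and solve the problem by [5].

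By the choice of $T$, its large arcs span every contracted component. So the solution extends to a circulation through these arcs, changing each of them by at most $m^2\varepsilon$. Add this circulation to $r$. Now $r_e\ge\sigma_e-\varepsilon/2$ on all active arcs.

Next halve $\varepsilon$. If no arc is active but small arcs remain, lower $\varepsilon$ to $K^2$ times the largest $\sigma_e$ of a small arc. In both cases, (11) gives the third invariant for the newly active arcs. Stop when all arcs are large.

*Nonnegativity.* If the last active phase of $e$ has scale $\varepsilon$, then $\sigma_e>K\varepsilon/2$. All later phases together change $r_e$ by at most $m^2\varepsilon$. Its final value is therefore at least $(K/2-1/2-m^2)\varepsilon\ge0$.

*Running time.* Each arc is active in $O(\log K)=O(\log m)$ phases. After sorting the arcs by $\sigma_e$, a union-find structure produces each contracted network in time nearly linear in its number of active arcs. No phase reads the flow on a large arc. Hence the extensions need not be carried out: the final values on $T$ are computed once from $\partial r=q$. The total is $m^{1+o(1)}$ operations. ■

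**Proof of Theorem 3:** Apply the degree reduction of Section 2. One *attempt* consists of the four steps below. It is abandoned if one of steps 2–4 fails to produce the object described.

*Step 1: the optimal parameter.* Run Walk on the given instance and on its relaxation with $p=0$ and $B=0$. If either run returns "infeasible", report this; the report is correct by Theorem 14. Otherwise let $\hat\lambda$ be the maximum of $0$ and the returned values $\tau$. We always have $\hat\lambda\le\lambda^*$.

If $\lambda^*=0$, then $\hat\lambda=\lambda^*$. Otherwise Property 10 supplies a function that is negative on $[0,\lambda^*)$. It is the value of a certificate of the given instance, or it belongs to a closed set $S$. In the second case the relaxation also has optimum $\lambda^*$, and the function is the value of its certificate $\mathbf 1_S$.

In both cases the certificate is critical, and its value is nonnegative only for $\lambda\ge\lambda^*$. By Theorem 14, with probability at least $0.98$, this step finds $\hat\lambda=\lambda^*$ or correctly reports infeasibility. For the analysis of steps 2 and 3, assume $\hat\lambda=\lambda^*<\infty$.

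*Step 2: optimal potentials.* Put $q=q(\hat\lambda)$, and run Walk with the constant demand $q$, the costs $p$ and the budget function $\lambda\mapsto\lambda$. The optimum of this instance is the minimum cost of routing $q$, and an optimal dual certificate $\pi^*$ is critical. So with probability at least $0.98$ we obtain a set $F$ on which the reduced costs of $\pi^*$ vanish, and on whose components $q$ sums to zero.

By one shortest path computation with polynomially bounded integer lengths, find a potential $\pi$ whose reduced costs are nonnegative and vanish on $F$. The difference $\pi-\pi^*$ is constant on each component of $(V,F)$. Hence $\pi\cdot q=\pi^*\cdot q$, and $\pi$ is optimal.

Let $D_0$ consist of the arcs of reduced cost zero under $\pi$. By complementary slackness, $q$ has a nonnegative routing in $D_0$. Every such routing has minimum cost, which is at most $B(\lambda^*)$.

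*Step 3: the flow.* Contract the strong components of $D_0$ and discard loops. Choose one vertex in each weak component and identify the chosen vertices. The identification does not change the routings, because $q$ sums to zero on every weak component. The resulting graph is connected and acyclic, so all its numbers $\mu_e$ are finite.

Apply Lemma 15 to the degree reduction of this graph, keep the estimates for the original arcs, and apply Lemma 16. With probability at least $0.97$ this gives a nonnegative routing. Extend it to each strong component in linear time, by sending the remaining supplies to a root along an in-tree and serving the remaining demands along an out-tree.

*Step 4: verification.* Check (2) for $\hat\lambda$ and the computed flow, and return both if the check succeeds. Since $\hat\lambda\le\lambda^*$ holds unconditionally, a returned solution is optimal.

An attempt succeeds with probability at least $0.9$. It takes $m^{1+o(1)}$ expected operations even when an earlier step has gone wrong, because Walk has a fixed round limit and the phase count in Lemma 16 does not depend on the validity of (10). Independent repetition gives the stated expected bound.

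It remains to bound the encoding lengths for rational input. Lengths and gradients have $O(\log m)$ bits. The matrices $Y_i$ and the possible steps $\Delta$ are computed from these numbers alone and have polynomial encoding length. The same holds for $Z$, which is composed of at most $h$ such matrices, and for $x$, which accumulates polynomially many steps.

The coefficients of $\tilde q$ and $\tilde B$ are integer combinations of the input with polynomially bounded multipliers. In each round, the trial value and the probabilities are computed afresh from these quantities and $Z$, so their lengths do not accumulate. Finally, Lemma 16 only adds small integer multiples of polynomially many numbers $2^{-j}K^2\sigma_e$, with $j$ polynomially bounded. Thus all numbers have polynomial encoding length. ■

## 6 Conclusion and Future Work

We have solved the inverse minimum cost tension problem under the Chebyshev norm, with real costs and positive real weights, in strongly polynomial almost-linear expected time. The algorithm also handles separable convex costs given by their one-sided derivatives, limits on the changes, and a rectilinear norm with polynomially bounded integer weights.

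Three questions remain. First, the algorithm is randomized, and we have not proved a deterministic bound of the same order. Second, arbitrary real weights in the rectilinear norm are not covered, because Lemmas 12 and 13 use the integrality and the polynomial size of $p$. Third, the data structures are specific to graphs. It would be interesting to know which other monotropic programs of [9] admit the same running time, beginning with tension problems that have a fixed number of linear side constraints.
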